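\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Agent-number threshold and collapse in swarms with exact sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A swarm that builds a target density by comparing neighboring patches might be expected to succeed once its sensors are exact and each patch holds many agents. We show that this is not enough. We study the steady states of the $N$-agent model of Hindes, Stantchev, Szwaykowska Kasraie, and Schwartz, without sensing noise or collisions, on a $d$-dimensional periodic lattice of $M$ patches. For every smooth positive target whose partial derivatives are nonzero almost everywhere, the $\ell^1$ error vanishes as $M\to\infty$ if and only if $N\gg M^{1+1/d}$. For $M\ll N\ll M^{1+1/d}$ and generic smooth targets in one and two dimensions, the error tends to its largest possible value. The cause is that the agents respond to the slopes of the target rounded to half-integers. In the same range of $N$, in any dimension and for even side length, a target that decreases in each coordinate from a peak to the antipodal point is replaced by a pyramid of slope $1/2$. The pyramid retains nothing of the target except the location of the peak.
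\end{abstract}
\maketitle

\section{INTRODUCTION}

Many tasks for a swarm reduce to distributing agents over a domain in prescribed proportions. Methods for doing so include Markov-chain guidance \cite{AB} and feedback on the local density \cite{BEB,ECB}. They are often analyzed for a continuum of agents. A real swarm is finite, and its error is naturally compared with that of placing the agents independently according to the target \cite{Anderson}. With $N$ agents and $M$ patches, independent placement succeeds as soon as $N\gg M$.

Hindes \emph{et al.} \cite{Hindes} introduced a minimal stochastic model of this task. An agent measures the density in its own patch and in a random neighboring patch, and moves if the neighbor's deficit is at least as large as its own. They found that the error decreases with the sensing uncertainty until it saturates at a level set by $N$. They attributed this level to rounding the population of each patch, which gives a mean-squared error of order $N^{-2}$, and calculated it for targets supported on isolated patches. Rounding of this kind is also harmless when $N\gg M$.

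Here we ask how many agents the rule needs on a large domain when its sensing is exact, and what it builds when it has too few. On a periodic lattice of side $L$, with $M=L^d$, the answer to the first question is $N\gg L^{d+1}$, for smooth positive targets whose partial derivatives are nonzero almost everywhere. Thus the population \emph{per patch} must be large compared with the \emph{diameter} of the domain. For $M\ll N\ll L^{d+1}$ and generic targets in $d\le2$, the swarm collapses onto a vanishing fraction of the patches. For a class of single-peaked targets in any dimension, we find the limiting shape exactly.

The closest rigorous work that we know concerns load balancing, where the target is flat. A similar rule with one clock per token has been analyzed on the complete graph \cite{RLS}. On tori, rounding flows down can leave an imbalance of the order of the diameter \cite{RSW,FGS}, which better rounding schemes avoid \cite{FGS,Perfect}. So it is known that rounding errors can add up along paths. Those lower bounds, however, concern unfavorable initial loads at which the algorithm stalls. The swarm never stalls, and it develops the error even if it starts as close to the target as possible. Shapes of extended condensates have been calculated for hopping models with pair-factorized steady states \cite{EHM,Waclaw}, but we have no such formula here.

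Instead we adapt three classical tools: local averaging \cite{GPV}, the coupling of tilted interfaces due to Funaki and Spohn \cite{FS}, and Minty's monotonicity argument \cite{Minty}. The main new step is to prove that the local current is strictly monotone in the local slope, although the rates are discontinuous and the local steady states are unknown.

Section~\ref{sec:model} defines the dynamics and states the results. Section~\ref{sec:proofs} proves them, apart from one two-dimensional argument given in the Appendix. Section~\ref{sec:disc} describes a modified rule that needs only $N\gg M$ and lists what remains open.

\section{SWARM DYNAMICS WITH EXACT SENSING}\label{sec:model}

The patches are the sites $i\in(\Z/L\Z)^d$. Patch $i$ holds $n_i$ agents and has density $y_i=n_i/N$. Fix a positive $C^2$ function $f$ on the unit torus with $\int f=1$, and set
\[
\overline y_i=\frac{f(i/L)}{\sum_j f(j/L)},\qquad \overline n_i=N\overline y_i,\qquad e_i=n_i-\overline n_i .
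\]
We take the model of Ref.~\cite{Hindes} with sensing uncertainty $\sigma=0$ and collision rate $\beta=0$. After rescaling time, its reactions between neighbors $i,j$ are
\begin{equation}\label{eq:rule}
(n_i,n_j)\longrightarrow(n_i-1,n_j+1)\quad\text{at rate } n_i,\quad\text{if } e_i\ge e_j .
\end{equation}
We write $i\to j$ for an ordered pair of neighbors with $e_i\ge e_j$. Expectations refer to an arbitrary stationary distribution, so the results describe the long-time behavior from every initial condition. The error is
\[
\Err=\E\sum_i|y_i-\overline y_i|\in[0,2].
\]
Limits are taken as $L\to\infty$ with $N=N(L)$, and $A\ll B$ means $A/B\to0$. Constants $C$ do not depend on $L$. For vectors, $|\cdot|$ is the $\ell^1$ norm.

The letter $a$ denotes both a coordinate direction and its unit vector. Put $\nabla_ag(i)=g_{i+a}-g_i$ and $\av{g}_a(i)=(g_i+g_{i+a})/2$. Then
\begin{equation}\label{eq:lambda}
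\nabla_a\overline n(i)=\lambda_L\big[\partial_af(i/L)+O(1/L)\big],\qquad \lambda_L=N/L^{d+1}.
\end{equation}
Define the \emph{rounded slope} $b$ and the deviation from it by
\[
b_a=\tfrac12\big(\lfloor\nabla_a\overline n\rfloor+\lceil\nabla_a\overline n\rceil\big),\qquad \eta=\nabla n-b,\qquad s_a=\sgn\eta_a .
\]
An edge is a \emph{tie} if $\nabla_a\overline n$ is an integer there. On all other edges $b_a\in\Z+\frac12$. Since $\nabla_an$ is an integer, $i\to i+a$ exactly when $\eta_a(i)\le0$, and $i+a\to i$ exactly when $\eta_a(i)\ge0$. The dynamics therefore depends on the target only through $b$. In particular, every slope between $0$ and $1$ is treated as $1/2$.

\begin{theorem}[Threshold]\label{th:threshold}
We have $\Err\le CL^{d+1}/N$, where $C$ depends only on $f$ and $d$. If each $\partial_af$ is nonzero almost everywhere, then $\Err\to0$ if and only if $N/L^{d+1}\to\infty$.
\end{theorem}

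The expected mean-squared error is at least $(\Err/M)^2$. Taking $N=L^{d+1}$ shows that, for such targets, a bound $\mathrm{MSE}\le K/N^2$ valid for all $N$ requires $K$ to grow at least like $L^2$.

\begin{theorem}[Collapse]\label{th:collapse}
Let $M\ll N\ll L^{d+1}$. Suppose that $d=1$ and $f'\ne0$ almost everywhere, or that $d=2$ and zero is a regular value of both $\partial_1f$ and $\partial_2f$. Then $\Err\to2$. The expected fraction of agents with $i/L$ outside any fixed neighborhood of $\bigcup_a\{\partial_af=0\}$ tends to zero.
\end{theorem}

Both conditions on $f$ are generic. For the last result, call $f$ \emph{single-peaked} if $x_a\partial_af(x)<0$ whenever $0<|x_a|<1/2$, and use coordinates $-L/2\le i_a<L/2$.

\begin{theorem}[Shape]\label{th:shape}
Let $d\ge1$, let $L$ be even, let $M\ll N=O(L^{d+1})$, and let $f$ be single-peaked. Suppose that there are no ties and that $b=\nabla\psi$ for a function $\psi$ on the lattice. Fix its additive constant by $\sum_i(\psi_i)_+=N$. Then
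\[
N^{-1}\,\E\sum_i\big|n_i-(\psi_i)_+\big|\longrightarrow0 .
\]
\end{theorem}

For a single-peaked target, the assumptions on $b$ hold automatically for large even $L$ if $\limsup\lambda_L\max_a\|\partial_af\|_\infty<1$. In that case $\psi_i=\psi_0-|i|/2$. For $M\ll N\ll L^{d+1}$, computing the volume under this profile gives, in the sense of Theorem~\ref{th:shape},
\begin{equation}\label{eq:pyramid}
n_i\simeq\Big(H-\frac{|i_1|+\dots+|i_d|}{2}\Big)_+,\qquad H=\Big(\frac{(d+1)!\,N}{4^d}\Big)^{1/(d+1)} .
\end{equation}
This pyramid is the same for every single-peaked target, and it covers $O(N^{d/(d+1)})=o(M)$ patches.

For an example at the threshold scale, take a ring with $f=1+\epsilon\cos2\pi x$ and $N/M^2\to\lambda\ge1/8$. For every $0<\epsilon<\min\{1,1/(2\pi\lambda)\}$, the swarm builds the triangular wave $My_i\simeq1+(1-4|i|/L)/(8\lambda)$. Its amplitude does not depend on $\epsilon$.

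\section{THRESHOLD, COLLAPSE, AND SHAPE}\label{sec:proofs}

\subsection{Large swarms}

A move from $i$ to $j$ changes $\frac12\sum e^2$ by $1-(e_i-e_j)$. Stationarity gives the energy balance
\begin{equation}\label{eq:energy}
\E\sum_{i\to j}n_i(e_i-e_j)=\E\sum_{i\to j}n_i\le2dN .
\end{equation}
We also use the $\ell^1$ Poincar\'e inequality: on a box with sides at most $r$,
\begin{equation}\label{eq:poincare}
\sum|g-\operatorname{median}g|\le Cr\sum|\nabla g|.
\end{equation}

Let $t=\frac12\min\overline n$ and $g=\max(e,-t)$. If $g_i>g_j$ for two neighbors, then $i\to j$ and $n_i>t$. Hence Eq.~(\ref{eq:energy}) gives $\E\sum|\nabla g|\le2dN/t\le CM$.

Since $e\ge-Ct$ and $\sum e=0$, both $\sum g_+$ and $\sum g_-$ are at least $C^{-1}\sum|e|$. The $\ell^1$ distance from $g$ to any constant is at least the smaller of these two sums. Equation~(\ref{eq:poincare}) now yields $\E\sum|e|\le CLM$, which is the upper bound in Theorem~\ref{th:threshold}.

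\subsection{Local states}

Where patches are crowded, nearby rates in Eq.~(\ref{eq:rule}) should be nearly equal. This motivates the following model on $\Z^d$. A height function $h$, defined up to a constant, has increments $\eta=\nabla h$ with components in $\Z+\frac12$. Each edge rings at rate one, and one unit then moves from its higher end to its lower end. Let $\mathcal L_0$ be the generator of the increments, and again put $s_a=\sgn\eta_a$.

We use standard facts about particle systems with bounded, finite-range rates \cite[Ch.~I]{Liggett}. They define Feller processes, a law is stationary exactly when the generator applied to any bounded local function has mean zero, and limits of time averages are stationary. These facts apply here after adjoining $\pm\infty$ to the values of each increment, which makes the configuration space compact and the transitions continuous.

A \emph{state of slope $\theta$} is a stationary, translation-invariant law with $\E|\eta(0)|<\infty$, under which the averages of $\eta$ over large cubes converge in $L^1$ to the constant $\theta$. Put $m=\E s(0)$, so that the mean current is $-m$. We do not assume that $\theta$ determines the state.

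\begin{lemma}\label{lem:states}
States have the following properties.

(a) $|m_a|<1$ for every $a$.

(b) $\E|\eta(0)|=d+\theta\cdot m$.

(c) For two states with $\theta\neq\theta'$, we have $(\theta-\theta')\cdot(m-m')>0$.

(d) Let $z$ be a coordinate vector, or the sum or difference of two distinct coordinate vectors. If $\theta\cdot z\ne0$, then $(\theta\cdot z)(m\cdot z)>0$.
\end{lemma}

\begin{proof}
Any prescribed finite sequence of rings, with no other ring nearby, occurs with positive probability in unit time. So under a stationary law, a finite pattern has positive probability if it can be reached from one that does. Ringing one edge repeatedly produces both signs on it, which proves (a).

\emph{A balance identity.} Consider a field $u$ whose increments are local functions of a stationary, translation-invariant system. Suppose that they are integrable and have constant slope $\vartheta$. Suppose also that a unit of $u$ crosses the edge $(i,i+a)$ at a bounded local rate $|\omega_a(i)|$, toward $i$ if $\omega_a(i)>0$ and away from $i$ otherwise. We claim that
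\begin{equation}\label{eq:balance}
\E\big[\nabla u(0)\cdot\omega(0)-|\omega(0)|\big]=\vartheta\cdot\E\,\omega(0).
\end{equation}
Fix a site $z$ with $|z|\ge2$, and put $Y_i=u_{i+z}-u_i$. Let $V_k(t)=k^2V(t/k)$, where $V$ is smooth, compactly supported, and equal to $t^2/2$ near zero. The drift of $u_i$ is $\sum_a[\omega_a(i)-\omega_a(i-a)]$, and $Y_0$ makes unit jumps at mean rate $4\E|\omega(0)|$. Stationarity of $V_k(Y_0)$, Taylor's formula, and translation invariance give, as $k\to\infty$,
\[
\sum_a\E\big[(V_k'(Y_a)-V_k'(Y_0))(\omega_a(z)-\omega_a(0))\big]=2\E|\omega(0)|+o(1).
\]
The functions $V_k''$ are uniformly bounded and tend to one locally uniformly. By dominated convergence,
\[
\E\big[(\nabla u(z)-\nabla u(0))\cdot(\omega(z)-\omega(0))\big]=2\E|\omega(0)|.
\]
The two cross terms equal $\E[\nabla u(\pm z)\cdot\omega(0)]$. Averaging $z$ over large cubes proves Eq.~(\ref{eq:balance}). The case $u=h$, $\omega=s$ is (b).

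\emph{Coupling.} Run two height functions $h,h'$ together. An edge with $s_a=s_a'$ uses a common clock for both copies, and any other edge uses independent clocks. Start from the product of the two states and take a limit of time averages. This gives a stationary, translation-invariant coupling with the original marginals.

The field $u=h-h'$ has integer increments and satisfies the assumptions above with $\omega=s-s'$. Where $\omega_a\ne0$, the increment $\nabla_au$ is a nonzero integer of the same sign. Therefore
\begin{equation}\label{eq:monotone}
(\theta-\theta')\cdot(m-m')=\sum_a\E\big[|\omega_a|(|\nabla_au|-1)\big]\ge0 .
\end{equation}

\emph{Strictness.} Suppose that Eq.~(\ref{eq:monotone}) vanishes. Then almost surely every edge with opposite signs has $\{\eta_a,\eta'_a\}=\{\frac12,-\frac12\}$. Either clock of such an edge exchanges the values of $u$ at its ends.

No edge can have $|\eta_a-\eta_a'|\ge2$. Indeed, common rings would move both increments toward zero in steps of two until their signs differed, while preserving their difference.

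On an edge with $|\eta_a-\eta'_a|=1$, the midpoint $(\eta_a+\eta_a')/2$ is an integer. If it is even, common rings bring it to zero, and the next ring exchanges the values of $u$. A common ring on an adjacent edge changes the parity of the midpoint and leaves $u$ unchanged.

Now assume $\theta\ne\theta'$. Then there is a least $r$ such that, with positive probability, $u$ differs by at least two between two sites at distance $r$. We have shown that $r\ge2$. By minimality, the values of $u$ along a shortest path between these sites are
\[
t+1,\ t,\ \dots,\ t,\ t-1 .
\]
An exchange on the first or last edge would contradict minimality. If the second edge has opposite signs, then $u$ differs across it, so it is the last edge and an exchange can occur there. Otherwise we ring the second edge, if necessary, to make the midpoint on the first edge even, and then obtain an exchange on the first edge. Both cases are contradictory, which proves (c).

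Finally, reflection in the hyperplane orthogonal to the vector $z$ in (d) is a symmetry of the model. Applying (c) to a state and its reflection proves (d).
\end{proof}

\subsection{The swarm seen by an agent}

For the rest of this section, passing to subsequences as needed, assume that
\begin{equation}\label{eq:regime}
N/M\to\infty,\qquad\lambda_L\to\lambda\in[0,\infty).
\end{equation}
Then $\nabla\overline n$ and $b$ are bounded. If $i\to j$, we have $n_j\le n_i+C$. Treating $n_i=0$ separately gives $|n_i^2-n_j^2|\le Cn_i(e_i-e_j+1)+C$. Also $(\nabla_an)^2\le|\nabla_a(n^2)|$. Equation~(\ref{eq:energy}) and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:BV}
\E\sum|\nabla(n^2)|\le CN,\qquad \E\sum|\nabla n|\le C\sqrt{MN}=o(N).
\end{equation}

For $g\ge0$ and an integer $1\le r\le L$, we have the Nash-type inequality
\begin{equation}\label{eq:nash}
\sum g^2\le Cr\sum|\nabla(g^2)|+4r^{-d}\Big(\sum g\Big)^2 .
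\end{equation}
To see this, partition the lattice into boxes with sides between $r$ and $2r$. Apply Eq.~(\ref{eq:poincare}) to $g^2$ in each box, and bound the median of $g$ by twice its mean. Taking $g=n$ and $r$ comparable to $R=N^{1/(d+1)}$ gives
\begin{equation}\label{eq:L2}
\E\sum n^2\le CNR .
\end{equation}

Let $I$ be the patch of a uniformly chosen agent, so that $\E F(n,I)=N^{-1}\E\sum_in_iF(n,i)$. By Eq.~(\ref{eq:BV}), for each fixed $z$ the laws of $(n,I)$ and $(n,I+z)$ differ by $o(1)$ in total variation. We call this the \emph{shift property}.

The shift property implies that $I$ lies in a given lattice hyperplane with probability $o(1)$. The same holds for a layer $\{|g(i/L)|\le K/L\}$, where $K$ is fixed and $g$ is a $C^1$ function with zero as a regular value. In both cases the set is a finite union of pieces, each of which has any prescribed number of disjoint translates by fixed vectors when $L$ is large.

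Equation~(\ref{eq:BV}) also gives $\E|\eta(I)|\le C$. With the shift property, this shows that $(I/L,\,b(I),\,\eta(I+\cdot))$ is tight. We pass to a limit in law $(X,B,\eta)$ and let $\mu$ be the law of $X$.

\begin{lemma}\label{lem:local}
Let $c_i\in[0,1]$ be nonrandom weights with $\E|\nabla c(I)|\to0$. Suppose that, for each fixed $r$,
\[
\E\big[c_I\,\mathbf 1\{b\text{ is not a tie-free gradient within distance $r$ of }I\}\big]\to0 .
\]
Then every limit of the law of $\eta(I+\cdot)$, weighted by $c_I$, is a constant multiple of a mixture of states.
\end{lemma}

\begin{proof}
The limit is translation invariant by the shift property, and has a finite first moment by Fatou's lemma. It is supported on the increments of height functions.

For a bounded local function $F$, apply stationarity of the swarm to $N^{-1}\sum_ic_iF(\eta(i+\cdot))$. Every rate that affects the $i$th term differs from $n_i$ by at most a sum of nearby values of $|\nabla n|$. By Eq.~(\ref{eq:BV}), $\E[c_I\,\mathcal L_0F(\eta(I+\cdot))]\to0$. Thus the limit is stationary.

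By the ergodic theorem, the limit has a possibly random slope. A ring changes the sum of $\eta$ over a cube by a bounded amount, and only if it occurs next to the boundary. The slope is therefore conserved in time, and conditioning on it gives states.
\end{proof}

Stationarity and translation invariance amount to countably many linear conditions. So if the lemma applies to $c_i=\chi(i/L)$ for all smooth cutoffs $\chi$ supported in an open set, then the law of $\eta$ given $X=x$ is a mixture of states for $\mu$-almost every $x$ in that set.

The net rate of flow from $i$ to $i+a$ is $-n_is_a(i)+O(|\nabla_an(i)|)$, including at ties, where we use $\sgn0=0$. Hence stationarity of $\sum\phi_in_i$ gives
\begin{equation}\label{eq:flux}
\E[\nabla\phi(I)\cdot s(I)]\to0
\end{equation}
for nonrandom $\phi$ with uniformly bounded increments. Define the mean velocity $v(x)=-\E[s(0)\mid X=x]$. Taking $\phi_i=L\varphi(i/L)$ yields
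\begin{equation}\label{eq:div}
\int\nabla\varphi\cdot v\,d\mu=0\qquad\text{for all }\varphi\in C^1 .
\end{equation}

\subsection{Uphill drift and the threshold}

Where the true slope is smaller than $1/2$, rounding exaggerates it. We now show that this drives agents uphill. Let
\[
G=\{x:\ \partial_af(x)\ne0\ \text{and}\ \lambda|\partial_af(x)|<\tfrac12\ \text{for every }a\}.
\]

\begin{lemma}\label{lem:uphill}
Assume Eq.~(\ref{eq:regime}) and $\lambda_L\Err\to0$. Then $v\cdot\nabla f>0$ $\mu$-almost everywhere on $G$.
\end{lemma}

\begin{proof}
Apply Eq.~(\ref{eq:nash}) to $g=e_+\le n$ with $r=\lceil\delta L\rceil$. Using Eq.~(\ref{eq:BV}), we get $\E\sum e_+^2\le CNL(\delta+\delta^{-d}\lambda_L\Err)$ for large $L$. Since $\delta$ is arbitrary and $(n+\overline n)|e|\le e_+^2+2\overline n|e|$,
\begin{equation}\label{eq:small}
\E\sum(n+\overline n)|e|=o(NL).
\end{equation}

Let $\chi\ge0$ be smooth, and write $\chi_i=\chi(i/L)$. Stationarity of $\frac12\sum\chi e^2$, with Eqs.~(\ref{eq:energy}) and (\ref{eq:small}), gives
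\[
\E\sum_{i\to j}\chi_in_i(e_i-e_j-1)=\E\sum_{i\to j}n_i(\chi_j-\chi_i)(e_j+\tfrac12)=o(N).
\]
On each allowed move, the source population is at least $\av n_a-C$, and $\E\sum|\nabla e|=o(N)$. Each edge other than a tie has exactly one allowed direction. So, provided that the ties in the support of $\chi$ carry $o(N)$ agents on average,
\begin{equation}\label{eq:localenergy}
\E\sum_{i,a}\chi\,\av n_a|\nabla_ae|\le d\,\E\sum_i\chi n+o(N).
\end{equation}
Next, $\av n_a\nabla_ae=\frac12\nabla_a(n^2-\overline n^2)-\av e_a\nabla_a\overline n$. Summation by parts, Eq.~(\ref{eq:small}), and $\lambda_L\Err\to0$ give
\begin{equation}\label{eq:localslope}
\E\sum_i\chi\,\av n_a\nabla_ae=o(N).
\end{equation}

Now let $\chi$ have compact support in $G$. For large $L$ there are no ties near this support, and $b_a=\frac12\sgn\partial_af$ there. Consequently $\nabla e=\eta-q+o(1)$, where
\[
q_a=\lambda\partial_af-\tfrac12\sgn\partial_af,\qquad |q_a|\le\tfrac12,\qquad q_a\partial_af<0 .
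\]
For $w\in[-1,1]^d$, multiply Eq.~(\ref{eq:localslope}) by $w_a$, sum over $a$, and subtract from Eq.~(\ref{eq:localenergy}). The factors $|\nabla_ae|-w_a\nabla_ae$ are nonnegative. We may therefore truncate them, replace $\av n_a$ by $n$ using Eq.~(\ref{eq:BV}), pass to the limit, and remove the truncation. Since $\chi$ is arbitrary,
\[
\E\big[\,|\eta(0)-q|-w\cdot(\eta(0)-q)\ \big|\ X=x\big]\le d
\]
for $\mu$-almost every $x\in G$. This holds simultaneously for rational $w$, and hence for all $w$.

Because $|\eta_a|\ge\frac12\ge|q_a|$, we have $|\eta-q|=|\eta|-q\cdot s$. Lemmas~\ref{lem:states}(b) and \ref{lem:local} turn the last inequality into
\begin{equation}\label{eq:minty}
\E_x\big[(\theta-q)\cdot(m-w)\big]\le0\qquad\text{for all }w\in[-1,1]^d,
\end{equation}
where $\E_x$ averages over the states present at $x$.

For $w=\E_xm$, the left side is half the mean of $(\theta-\theta')\cdot(m-m')$ over two independently sampled states. By Lemma~\ref{lem:states}(c), $\theta$ is constant, so the conditional law is itself a state. By part (a), we may vary $w$ in all directions around $m$, which forces $\theta=q$. By part (d), $v_a=-m_a$ has the sign of $\partial_af$ for every $a$.
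\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:threshold}]
Suppose that $\Err\to0$ along a subsequence with $\lambda_L\to\lambda<\infty$. If $N/M\to\rho<\infty$ along a further subsequence, then
\[
\Err\ge N^{-1}\sum_i\operatorname{dist}(\overline n_i,\Z)\longrightarrow\rho^{-1}\!\int\operatorname{dist}(\rho f,\Z)\,dx>0,
\]
where the limit is read as $1$ if $\rho=0$. This is impossible, so Eq.~(\ref{eq:regime}) holds and Lemma~\ref{lem:uphill} applies. Moreover, $\Err\to0$ implies $\mu=f\,dx$.

Choose $t<\max f$ so close to the maximum that $\lambda|\nabla f|<\frac12$ on $\{f>t\}$. Almost every point of this set belongs to $G$. For $\varphi=(f-t)_+^2$, the integral in Eq.~(\ref{eq:div}) is then strictly positive, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:collapse}]
Here $\lambda=0$, so Lemma~\ref{lem:uphill} applies to every subsequential limit. We also have $v\cdot\nabla f\ge0$ $\mu$-almost everywhere outside $G$. For $d=1$ this is immediate, since $f'=0$ there. For $d=2$ it is proved in the Appendix.

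Equation~(\ref{eq:div}) with $\varphi=f$ now gives $\mu(G)=0$. Every compact subset of $G$ therefore holds a vanishing fraction of the swarm. Since $G$ has full measure, such subsets can hold a fraction of the target arbitrarily close to one. Hence $\Err\to2$.
\end{proof}

\subsection{Limit shape}

\begin{proof}[Proof of Theorem~\ref{th:shape}]
\emph{Selection of the slope.} Since $\eta=\nabla(n-\psi)$, agents move from higher to lower values of $n-\psi$. Let $n^*_a(i)$ be the population at the source of the allowed move on $(i,i+a)$. Stationarity of $\frac12\sum(n-\psi)^2$ and Eq.~(\ref{eq:BV}) give
\begin{equation}\label{eq:exact}
N^{-1}\E\sum_{i,a}n_a^*|\eta_a|=N^{-1}\E\sum_{i,a}n_a^*\longrightarrow d .
\end{equation}
If $|\eta_a|$ is replaced by $\min(|\eta_a|,K)$, the left side converges to $\E\sum_a\min(|\eta_a(0)|,K)$. Thus the limiting law satisfies $\E|\eta(0)|\le d$.

By Lemma~\ref{lem:local} with $c=1$, this law is a mixture of states. By Lemma~\ref{lem:states}(b) and (d), each state has $\E|\eta(0)|\ge d$, with equality only if $\theta=0$. Hence the slope is almost surely zero and $\E|\eta(0)|=d$. Subtracting the truncated sum from Eq.~(\ref{eq:exact}) gives
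\begin{equation}\label{eq:UI}
\lim_{K\to\infty}\limsup_{L\to\infty}N^{-1}\E\sum_{i,a}n^*_a(|\eta_a|-K)_+=0 .
\end{equation}

\emph{An equation for the profile.} We claim that, for nonrandom and uniformly bounded $\phi$ with $\E|\nabla\phi(I)|\to0$,
\begin{equation}\label{eq:weak}
N^{-1}\sum_i\phi_i\Big[\tfrac12\nabla_a(n^2)(i)-b_a(i)n_i\Big]\longrightarrow0\quad\text{in }L^1 .
\end{equation}
Up to an error of mean size $o(N)$, the sum equals $\sum\phi\av n_a\eta_a$. Since $\av n_a\le n_a^*+C$, Eqs.~(\ref{eq:BV}) and (\ref{eq:UI}) allow us to truncate $\eta_a$ at $\pm K$, and then to replace $\av n_a$ by $n$. Since $\E\sum|\nabla(\phi n)|=o(N)$, we may next replace the truncated $\eta_a$ by its average over a cube of fixed size. In the limit, the $L^1$ norm of the normalized sum is at most a constant times the mean absolute value of this average. That tends to zero as the cube and $K$ grow, because the slope is zero. This proves Eq.~(\ref{eq:weak}).

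\emph{Confinement.} For a positive integer $A$, take $\phi_i=-\max\{-1,\min\{1,i_a/(AR)\}\}$. This is admissible in Eq.~(\ref{eq:weak}), because its jump at the periodic boundary lies on a hyperplane. We have $\phi_i-\phi_{i-a}\ge-1/(AR)$ everywhere. Since $f$ is single-peaked, $\phi b_a\ge0$ everywhere, and $\phi b_a\ge\frac12$ where $|i_a|\ge AR$. Summation by parts gives
\begin{equation}\label{eq:tight}
\sum_{|i_a|\ge AR}n_i\le\frac1{AR}\sum_in_i^2+o(N),
\end{equation}
where the error term is the one controlled by Eq.~(\ref{eq:weak}).

\emph{Compactness.} Suppose that the theorem fails. Then, for some $\delta>0$ and along a subsequence, $\sum|n-\psi_+|\ge\delta N$ with probability at least $\delta$. We may assume that $L/R\to\ell\in(0,\infty]$. Let $Q=(-\ell/2,\ell/2)^d$.

By Markov's inequality and a diagonal argument, we can select one such configuration for each $L$ with two further properties. First, $\sum|\nabla(n^2)|\le CN$, and hence $\sum n^2\le CNR$ by Eq.~(\ref{eq:nash}). Second, the left side of Eq.~(\ref{eq:weak}) tends to zero for all the confinement functions, and for $\phi_i=\varphi(i/R)$ with $\varphi$ in a countable dense subset of $C_c^1(Q)$.

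Put $U_L(\xi)=n_{\lfloor R\xi\rfloor}/R$ on the rescaled lattice cube, and extend it by zero. Then $\int U_L=1$, and $U_L^2$ is bounded in $L^1$ and has uniformly bounded variation inside the cube. Compactness in $BV$ and Eq.~(\ref{eq:tight}) give a subsequence along which $U_L\to U$ in $L^2_{\rm loc}(Q)$ and in $L^1(\mathbb R^d)$.

We may also assume that $(\psi_{\lfloor R\xi\rfloor}-\psi_0)/R$ converges locally uniformly on $Q$ to a Lipschitz function $\Psi$. The rescaled field $b$ then converges weak-$*$ to $\nabla\Psi$, and $\sgn(\xi_a)\partial_a\Psi\le-\frac12$. In the sense of distributions, Eq.~(\ref{eq:weak}) becomes
\[
\nabla(U^2)=2U\nabla\Psi\quad\text{in }Q .
\]

\emph{Identification.} Applying the chain rule to $\sqrt{U^2+t}$ and letting $t\downarrow0$ shows that $U$ is Lipschitz, with $\nabla U=\nabla\Psi$ on $\{U>0\}$. Thus $U-\Psi$ is constant on each component of this set.

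The function $\Psi$ strictly decreases along rays from the origin. So if $U(\xi)>0$, then $U$ is positive on the whole segment from $\xi$ to the origin. There is therefore a single component, on which $U=\Psi+H_*$ for a constant $H_*$. Along each ray it ends where $\Psi+H_*$ reaches zero, if it ends at all. Hence $U=(\Psi+H_*)_+$ on $Q$.

The condition $\int U=1$ determines $H_*$ uniquely. Since $\psi_i-\psi_0\le-|i|/2$, dominated convergence and $\sum\psi_+=N$ give $\psi_0/R\to H_*$. The rescaled $\psi_+$ thus also converges to $U$ in $L^1$, which contradicts the choice of configurations.
\end{proof}

\section{DISCUSSION}\label{sec:disc}

With exact sensing, the rule rounds the difference between neighboring target populations. For a smooth target, the resulting errors have the same sign over long distances and add up to order $L$ agents per patch. This explains the threshold $N/M\sim L$. Our results are asymptotic, but the scale is not remote: for the $60\times60$ lattice of Ref.~\cite{Hindes}, $L^3=216{,}000$ lies within the range of swarm sizes simulated there.

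The threshold is not forced by the information available to the agents. Let an agent leave itself out of its own count and decide with logistic noise of fixed scale $T>0$, as in standard heat-bath or logit dynamics \cite{Blume}. The rate from $i$ to a neighbor $j$ becomes
\[
\frac{n_i}{1+\exp[-(e_i-1-e_j)/T]} .
\]
This chain is reversible with respect to the uniform multinomial law tilted by $\exp(-\sum e^2/2T)$. In the Gibbs variational principle, compare this law with the multinomial law with probabilities $\overline y$. The result is
\[
\E\sum_i e_i^2\le N+2TN\sum_i\overline y_i\ln(M\overline y_i),
\qquad\text{so}\qquad \Err\le C\sqrt{(1+T)M/N}.
\]
The noisy rule therefore succeeds throughout the range in which Theorem~\ref{th:collapse} gives complete failure.

Several questions remain open. For $d\ge3$ we have proved the threshold in general, but complete collapse only in the setting of Eq.~(\ref{eq:pyramid}). We have not determined the shape when $b$ is not a gradient, or how a collapsed swarm divides among several peaks. Finally, our theorems assume $\sigma=\beta=0$. It would be useful to know how much Gaussian sensing noise is needed to prevent collapse in the original model, and how collisions change the pyramid.

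\appendix
\section{RIDGES IN TWO DIMENSIONS}

In two dimensions, agents might flow uphill in $G$ and return downhill along a curve on which one partial derivative vanishes. Here we exclude this under the assumptions of Theorem~\ref{th:collapse}.

At critical points, $v\cdot\nabla f=0$. By lattice symmetry, it therefore suffices to prove that $v_2\ge0$ $\mu$-almost everywhere on
\[
\Gamma=\{g=0\}\cap\Omega,\qquad g=\partial_1f,\qquad\Omega=\{\partial_2f>0\}.
\]
Put $\nu=\nabla g$, which is nonzero on $\{g=0\}$. All cutoffs $\chi$ below are smooth, nonnegative, and compactly supported in $\Omega$.

On such a support, outside a layer $|g|\le C/L$, the rounded slope is $b^\pm=(\pm\frac12,\frac12)$ according to the sign of $g$. Any layer of this form carries $o(N)$ agents on average. Thus Eq.~(\ref{eq:localenergy}) holds, and Lemma~\ref{lem:local} applies to the weights $\chi\mathbf 1\{b=b^\pm\}$.

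Given $X=x$, let $\pi_\pm$ be the probability that $B=b^\pm$. Call a side \emph{occupied} if $\pi_\pm>0$. On an occupied side, let $\E^\pm_x$ average over the states present, and put $m^\pm=\E_x^\pm m$ and $p=\theta+b^\pm$. On an unoccupied side, put $m^\pm=0$.

\emph{The current on each side is tangent to $\Gamma$.} In Eq.~(\ref{eq:flux}), take $\phi=L\chi\,\delta\tanh(g_+/\delta)$, evaluated at $i/L$. Letting $L\to\infty$ gives
\[
\int\chi\,\operatorname{sech}^2(g/\delta)\,\pi_+\,\nu\cdot m^+\,d\mu=O(\delta).
\]
Let $\delta\to0$, and repeat with $g_-$. We obtain $\nu\cdot m^\pm=0$ $\mu$-almost everywhere on $\Gamma$.

\emph{A two-sided form of Eq.~(\ref{eq:minty}).} Fix $w^\pm\in[-1,1]^2$, and let $\chi$ be supported where $(w^+-w^-)\cdot\nu<0$. Define
\[
w(i)=w^-+(w^+-w^-)\kappa(t_i),\qquad t_i=\delta Lg(i/L),\qquad\kappa(t)=\frac1{1+\exp(-t)} .
\]
This field takes values in $[-1,1]^2$. Since $|\kappa''|\le\kappa'$, for small fixed $\delta$ and large $L$ we have, on the support of $\chi$,
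\[
\sum_a[w_a(i)-w_a(i-a)]=\delta\kappa'(t_i)\big[(w^+-w^-)\cdot\nu+O(\delta)+o(1)\big]\le0 .
\]
Because $\lambda=0$, we have $\nabla\overline n\to0$ uniformly, and Eq.~(\ref{eq:L2}) gives $\E\sum n^2=o(NL)$. Summation by parts therefore yields
\[
\E\sum_{i,a}\chi\,w_a\av n_a\nabla_ae=\tfrac12\E\sum_{i,a}\chi\,w_a\nabla_a(n^2)+o(N)\ge-o(N).
\]
Subtract this from Eq.~(\ref{eq:localenergy}) and pass to the limit as in Lemma~\ref{lem:uphill}. Thin layers carry no mass in the limit, so $w(I)$ becomes $w^\pm$ on the side $B=b^\pm$. By continuity in $w^\pm$, at $\mu$-almost every $x\in\Gamma$,
\begin{equation}\label{eq:twosided}
\sum_\pm\pi_\pm\E^\pm_x\big[p\cdot(m-w^\pm)\big]\le0
\end{equation}
for all $w^\pm\in[-1,1]^2$ with $(w^+-w^-)\cdot\nu\le0$.

The choice $w^\pm=m^\pm$ is allowed by tangency. By Lemma~\ref{lem:states}(c), it shows that $p$ has a constant value $p^\pm$ on each occupied side. By part (a), we may perturb this choice in any direction that respects the single linear constraint. Hence
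\[
\pi_+p^+=-c\nu,\qquad\pi_-p^-=c\nu\qquad\text{for some }c\ge0 .
\]

\emph{The direction of the current.} If $c=0$, then $\theta=-b^\pm$ on each occupied side, and Lemma~\ref{lem:states}(d) gives $v_2>0$.

If $c>0$, both sides are occupied. Put $t_\pm=c/\pi_\pm$, $v^\pm=-m^\pm$, and
\[
\zeta^\pm=b^\pm-p^\pm=\big(\pm(\tfrac12+t_\pm\nu_1),\ \tfrac12\pm t_\pm\nu_2\big).
\]
By Lemma~\ref{lem:states}(d), each nonzero projection of $\zeta^\pm$ on an axis or a diagonal has the same strict sign as the corresponding projection of $v^\pm$. Reflecting the first coordinate exchanges the sides and reverses $\nu_2$, so we may assume $\nu_2\le0$. Then $\zeta_2^-\ge\frac12$, and so $v_2^->0$.

Suppose that $v_2^+<0$. Then $\zeta_2^+\le0$, that is, $t_+|\nu_2|\ge\frac12$. Tangency on the minus side gives $\nu_1v_1^-=|\nu_2|v_2^->0$. Thus $\nu_1\ne0$ and $\nu_1\zeta_1^-\ge0$, which forces $\nu_1<0$ and $|\zeta_1^-|<\frac12\le\zeta_2^-$.

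The two diagonal projections now give $|v_1^-|<v_2^-$, and tangency implies $|\nu_1|>|\nu_2|$. It follows that $\zeta_1^+=\frac12-t_+|\nu_1|<0$, so $v_1^+<0$. Both components of $v^+$ and both components of $\nu$ are then negative, which contradicts $v^+\cdot\nu=0$.

Therefore $v_2^+\ge0$, and $v_2=\pi_+v_2^++\pi_-v_2^-\ge0$. This completes the proof of Theorem~\ref{th:collapse}.

\end{document}
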